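\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Pythagorean Tilts for\\ High-Dimensional Sparse Fourier Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tilting method of Choi, Christlieb and Wang removes the worst case frequency configurations of their sparse Fourier algorithm by rotating the axes. The rotation is rational, and its denominator $c$, the hypotenuse, multiplies the bandwidth $N$. They proved that a suitable $c>2N$ works in the plane and left higher dimensions open.

In this paper we find the limits of the method for noiseless signals with arbitrary frequency sets. In each fixed dimension $d\ge2$, one can choose $m$ rotations of hypotenuse at most $c$ that remove every worst case if and only if $c\gtrsim N^{(d-1)/d}$ and $mc\gtrsim N^{d-1}$, up to constants depending on $d$. The least bandwidth attainable by tilting is therefore $\Theta(N^{2-1/d})$, compared with $N^d$ for full unwrapping. For all $d$ and $N$ we also give one explicit rotation with a collision-free axis whose hypotenuse is within a factor $13$ of the least possible. For odd $d$ all its axes are collision-free and the factor is $1+O(1/N)$.
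\end{abstract}

\section{INTRODUCTION}

A signal in $d$ variables with bandwidth $N$ in each variable has $N^d$ Fourier coefficients. One way to avoid a transform of this size is to restrict the signal to a line, which projects its frequencies onto one dimension. Frequencies that do not collide under the projection are recovered and subtracted, and another line is tried. This procedure stops at a \emph{worst case scenario}, a set in which every frequency collides in every available projection.

The procedure was analyzed for random signals in two dimensions in \cite{GHIKPS}. In \cite{CCW}, Choi, Christlieb and Wang combined it with the phase-shift algorithm of \cite{LWC} and applied it in hundreds of dimensions. For the worst case they proposed \emph{tilting}: rotate the axes through a Pythagorean angle, and multiply by the hypotenuse $c$ so that the frequencies remain integers. The bandwidth grows by a factor of order $c$, so machine precision requires $c$ to be small. Their Theorem~1 shows that, in the plane, a primitive triple with a leg larger than $2N$ removes all collisions. They point out that a suitable rotation, or even a suitable finite set of rotations, is difficult to find in higher dimensions.

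The planar question is settled by older work in discrete tomography. Katz \cite{Katz} characterized the sets of directions that determine every function on a rectangle. See \cite{HT} for the algebraic structure and \cite{NKE} for reconstruction by successive subtraction. Extensions to three dimensions such as \cite{CPT}, and the recent bound of Alpers \cite{Alpers} on the size of ambiguous configurations, concern sums along lines. Tilting leads instead to sums over hyperplanes. For these, the isolation lemma of Klivans and Spielman \cite{KS} supplies directions with integer entries of size $O(dN)$, but it does not supply rational rotations. We know of no earlier sharp bound on the hypotenuse for $d\ge3$.

We shall show that, for fixed $d$, the least hypotenuse with which tilting can remove every worst case is $\Theta(N^{(d-1)/d})$. For any larger hypotenuse $c$, the least number of tilts is $\Theta(1+N^{d-1}/c)$ (Theorem~\ref{thm:main}). Thus the hypotenuse can be $o(N)$, and the bandwidth $o(N^2)$, in every fixed dimension. The lower bounds hold for every method that samples along the same lines. Above a constant multiple of the threshold, one random tilt isolates a frequency of any given signal with probability at least $1/2$ (Theorem~\ref{thm:random}). These results place no restriction on the number of frequencies, and their constants depend on $d$.

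Two explicit constructions have absolute constants. Theorem~\ref{thm:one} extends the planar theorem of \cite{CCW} to every dimension: one tilt with hypotenuse at most $13N^{d-1}$ has a collision-free axis, and no tilt with hypotenuse at most $N^{d-1}$ has one. Theorem~\ref{thm:refl} shows that hypotenuse $9dN^2$ always suffices if many tilts are allowed.

The main proof has two parts. A convexity argument shows that a worst case scenario for many well separated directions forces some of them to be orthogonal to short integer vectors. An arithmetic argument shows that few Pythagorean directions have this property. The lattices orthogonal to integer points on spheres were studied in \cite{AES,ERW}, where equidistribution theorems describe their typical shape. We use a direct count that covers all $d\ge3$ and all lengths of the short vector, based on Kneser's construction of neighboring lattices \cite{Kneser}.

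\section{PRELIMINARIES}

\subsection{Review of the Tilting Method}

Throughout, $d,N\ge2$ are integers, $|\cdot|$ is the Euclidean norm, and $\Omega=[-N/2,N/2)^d\cap\Z^d$. A \emph{signal} is a function
\[
f(t)=\sum_{w\in\Omega}a_we^{2\pi i\ip wt},\qquad t\in\R^d,\quad a_w\in\mathbb C,
\]
whose values are available without noise. Its \emph{frequencies} are the $w$ with $a_w\neq0$.

A \emph{tilt} of \emph{hypotenuse} $c\in\mathbb N$ is an integer $d\times d$ matrix $M$ with $MM^T=c^2I$. After negating a row if necessary, $M/c$ is a rotation. The tilted signal $f(M^Tt)$ has the integer frequencies $Mw$. For $d=2$ this is the construction of \cite[Section 3.3]{CCW}.

The rows of $M$ are its \emph{axes}. Projection onto an axis $v$ means sampling
\begin{equation}\label{eq:line}
f(\tau v)=\sum_{h\in\Z}\Big(\sum_{\ip vw=h}a_w\Big)e^{2\pi ih\tau},\qquad \tau\in\R .
\end{equation}
The values of $h$ lie among $\|v\|_1(N-1)+1$ consecutive integers, and $c\le\|v\|_1\le\sqrt d\,c$. So the bandwidth after tilting has order $cN$. The algorithm of \cite{CCW} also samples $d$ shifted copies of this line, which makes $d+1$ parallel lines per axis.

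\subsection{Problem Setting and Worst Case Scenario}

Let $V$ be a finite set of nonzero integer vectors. A point $w$ of a set $S\subseteq\Omega$ is \emph{isolated} by $v$ if $\ip vw\ne\ip v{w'}$ for every other $w'\in S$. A nonempty set $S$ is a \emph{worst case scenario} for $V$ if no $v\in V$ isolates any of its points. We say that $V$ \emph{resolves} $\Omega$ if it has no worst case scenario. A family of tilts resolves $\Omega$ if the set of its axes does. An axis $v$ is \emph{collision-free} if $w\mapsto\ip vw$ is injective on $\Omega$.

\begin{lemma}\label{lem:basic}
\emph{(a)} If $V$ resolves $\Omega$, then every signal is determined by the functions \eqref{eq:line} for $v\in V$.

\emph{(b)} Suppose that $s$ lines parallel to each $v\in V$ are given. If $s\sum_{v\in V}\|v\|_1<N^{d-1}$, then a nonzero signal vanishes on all these lines.
\end{lemma}

\begin{proof}
(a) Starting from $\Omega$, remove isolated points one at a time until none is left. If $w$ is removed using $v$, then the coefficient of $h=\ip vw$ in \eqref{eq:line} is $a_w$ plus coefficients of points removed earlier. This is a triangular system.

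(b) Vanishing on a line parallel to $v$ imposes at most $N\|v\|_1$ homogeneous linear conditions on the $N^d$ coefficients.
\end{proof}

The order of removal in (a) does not depend on the signal, so no collision test is needed.

From now on, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $d$. Call a primitive vector $x\in\Z^d$ \emph{Pythagorean} if $|x|$ is an integer. Every axis of a tilt of hypotenuse at most $c$ is a multiple of a Pythagorean vector of length at most $c$. For distinct Pythagorean vectors $x,x'$ of lengths $q,q'\le c$, the number $qq'-\ip x{x'}$ is a positive integer, so
\begin{equation}\label{eq:sep}
\Big|\frac xq-\frac{x'}{q'}\Big|^2=\frac{2(qq'-\ip x{x'})}{qq'}\ge\frac2{c^2}.
\end{equation}
By packing on the sphere, there are $O(c^{d-1})$ such vectors. For $r\ge1/c$, a ball of radius $r$ contains $O((rc)^{d-1})$ of their normalizations.

\section{TWO DIMENSIONAL CASE}

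We recall the planar argument, which is Katz's criterion, to explain what is missing in higher dimensions. Let $V$ consist of pairwise nonparallel primitive vectors, and let $S$ be a worst case scenario. Each $\ip v\cdot$ attains its maximum and its minimum on $S$ at least twice. So the convex hull of $S$ has two lattice edges orthogonal to each $v=(v_1,v_2)\in V$, and its horizontal width is at least $\sum_{v\in V}|v_2|$. Hence $V$ resolves $\Omega$ as soon as this sum reaches $N$.

The number of primitive Pythagorean triples with hypotenuse at most $c$ has order $c$, and their legs have total size of order $c^2$. The threshold for the hypotenuse is therefore of order $N^{1/2}$, well below the value $2N$ in \cite{CCW}.

For $d\ge3$ this argument fails in three ways. One edge of the convex hull can serve many directions. A long vector $v$ can be orthogonal to a very short edge. Finally, a Pythagorean vector is not obviously an axis of a tilt of comparable hypotenuse. Lemmas~\ref{lem:convex}, \ref{lem:short} and \ref{lem:complete}, respectively, deal with these difficulties.

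\section{TILTING METHOD IN HIGH DIMENSIONS}

\subsection{A Single Tilt}

\subsubsection{Example of 3-D Case}

The identity $N^2+(N+1)^2+N^2(N+1)^2=(N^2+N+1)^2$ gives the tilt
\[
M=\begin{pmatrix}-N&N+1&N(N+1)\\N(N+1)&-N&N+1\\N+1&N(N+1)&-N\end{pmatrix}.
\]
Let $u$ be a difference of two points of $\Omega$, so that $|u_j|<N$ for all $j$. Suppose that $u$ is orthogonal to the first row. Reduction modulo $N+1$ gives $u_1=0$. Then $u_2+Nu_3=0$, so $u=0$. The same holds for the other rows. Thus each axis acts like a full unwrapping.

\subsubsection{Generalization}

The following matrices come from closing a lossless lattice filter, in the sense of \cite{GM}, into a ring. Indices are taken modulo $d$.

\begin{lemma}\label{lem:ring}
Let $\delta>0$, and let real numbers $p_j,q_j,s_j$ satisfy $q_j\ne0$, $q_j^2-p_j^2=\delta s_j^2$ and $\Delta:=\prod_jq_j-\prod_jp_j\ne0$. Then the matrix $U$ with entries
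\[
U_{jj}=\frac1\Delta\Big(q_j\prod_{i\ne j}p_i-p_j\prod_{i\ne j}q_i\Big),\qquad
U_{jl}=\frac{\delta s_js_l}\Delta\prod_{i=j+1}^{l-1}q_i\prod_{i=l+1}^{j+d-1}p_i\quad(j<l<j+d)
\]
is orthogonal.
\end{lemma}

\begin{proof}
Let $u\in\R^d$. The cyclic system $q_jz_{j+1}=p_jz_j+s_ju_j$ has determinant $\pm\Delta$, so it has a unique solution. Going once around the cycle gives
\[
\Delta z_j=\sum_{l=j}^{j+d-1}s_lu_l\prod_{i=j}^{l-1}q_i\prod_{i=l+1}^{j+d-1}p_i .
\]
Put $u_j'=(\delta s_jz_j-p_ju_j)/q_j$. Substitution shows that $u'=Uu$. The relation $q_j^2=p_j^2+\delta s_j^2$ gives $\delta z_{j+1}^2+(u_j')^2=\delta z_j^2+u_j^2$. Summing over $j$ gives $|u'|=|u|$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $d,N\ge2$ and $c_0=\big((N^{2d}-1)/(N^2-1)\big)^{1/2}$, so that $c_0>N^{d-1}$.
\begin{itemize}
\item[\emph{(i)}] A tilt with a collision-free axis has hypotenuse at least $c_0$.
\item[\emph{(ii)}] If $d$ is odd, there is a tilt with all axes collision-free and with hypotenuse
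\[
\frac{N^d-1}{N-1}<c_0\sqrt{\frac{N+1}{N-1}}.
\]
\item[\emph{(iii)}] If $d$ is even, there is a tilt of hypotenuse at most $13N^{d-1}$ whose first axis is collision-free.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the variance argument of Erd\H os and Moser \cite{Erdos}. For uniform $w\in\Omega$, the variance of $\ip vw$ is $|v|^2(N^2-1)/12$. A uniform distribution on $N^d$ distinct integers has variance at least $(N^{2d}-1)/12$.

(ii) Apply Lemma~\ref{lem:ring} with $\delta=N^2-1$ and $(p_j,q_j,s_j)=(1,N,1)$ for all $j$. Put $c=(N^d-1)/(N-1)$ and $M=cU$. Then
\[
M_{jj}=-(N+N^2+\dots+N^{d-2}),\qquad M_{jl}=(N+1)N^{l-j-1}\quad(j<l<j+d).
\]
Since $d$ is odd, $M_{jj}\equiv1\pmod{N+1}$. Suppose that $(Mu)_j=0$, where $u\in\Z^d$ has all $|u_l|<N$. Then $N+1$ divides $u_j$, so $u_j=0$. Successive reductions modulo $N$ show that the other entries vanish. Finally,
\[
\frac{c^2}{c_0^2}=\frac{(N^d-1)(N+1)}{(N^d+1)(N-1)}<\frac{N+1}{N-1}.
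\]

(iii) The integers $A=(N^{d-1}-1)/(N-1)$ and $B=(N^{d-1}+1)/(N+1)$ are odd. They are not both divisible by $3$, because $(N+1)B-(N-1)A=2$. Put $T=\sqrt{N/2}$, and choose $2^i\in[T,2T]$ with $i\ge1$ and $3^k\in[T,3T]$ with $k\ge0$. Let $(\alpha,\beta)=(3^k,2^i)$ if $3\nmid A$, and $(\alpha,\beta)=(2^i,3^k)$ otherwise. Then $2\alpha\beta\ge N$, and $\alpha^2B-\beta^2A$ is coprime to $2\alpha\beta$.

Keep $\delta$ and the triples with $j\ne1$ as in (ii), and set
\[
p_1=(N+1)\beta^2-(N-1)\alpha^2,\qquad q_1=(N+1)\beta^2+(N-1)\alpha^2,\qquad s_1=2\alpha\beta .
\]
Then $q_1^2-p_1^2=\delta s_1^2$ and $\Delta=\delta c$, where
\[
c=\beta^2A+\alpha^2B\le13T^2\cdot2N^{d-2}=13N^{d-1}.
\]
The off-diagonal entries of $M=cU$ are integers. For $j\ne1$ we have $\delta M_{jj}=Np_1-N^{d-2}q_1$. This is divisible by $\delta$, because $N^{d-2}\equiv1\pmod\delta$ and $Np_1-q_1=\delta(\beta^2-\alpha^2)$. The first row is
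\[
\big(\alpha^2B-\beta^2A,\ 2\alpha\beta,\ 2\alpha\beta N,\ \dots,\ 2\alpha\beta N^{d-2}\big).
\]
So $M$ is a tilt. Reduction modulo $2\alpha\beta$ and then modulo $N$ shows, as in (ii), that this row is collision-free.
\end{proof}

\subsection{Tilts by Reflections}

With many tilts the hypotenuse can be polynomial in both $d$ and $N$.

\begin{theorem}\label{thm:refl}
For all $d,N\ge2$, there are $N^{d-1}$ tilts of hypotenuse at most $9dN^2$ that resolve $\Omega$.
\end{theorem}

\begin{proof}
Translation does not affect collisions, so take $\Omega=\{2N,\dots,3N-1\}^d$. For $y\in\{2N,\dots,3N-1\}^{d-1}$, put $Y=(1,-y)$ and $M_y=|Y|^2I-2YY^T$. This is a tilt of hypotenuse $1+|y|^2\le9dN^2$, with first axis $v=(|y|^2-1,\,2y)$.

Let $S\subseteq\Omega$ be nonempty. Among its points with largest first coordinate, choose $w=(w_1,y)$ with $|y|$ largest, and use the tilt $M_y$. Let $w'=(w_1',y')$ be another point of $S$. If $w_1'=w_1$, then $\ip v{w-w'}=2(|y|^2-\ip y{y'})>0$. If $w_1'<w_1$, then
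\[
\ip v{w-w'}\ge|y|^2-1-2(N-1)\textstyle\sum_jy_j\ge2\sum_jy_j-1>0 .
\]
So $v$ isolates $w$.
\end{proof}

For $d=1000$ and $N=20$, as in the experiments of \cite{CCW}, the hypotenuse is at most $3.6\cdot10^6$. The large number of tilts cannot be avoided: by Lemma~\ref{lem:basic}, at least $N^{d-1}/(d^{3/2}c)$ tilts of hypotenuse at most $c$ are needed.

\subsection{Completing a Direction to a Tilt}

To go below $N$ we need a positive proportion of all Pythagorean directions. For $c\ge1$, let $P(c)$ be the set of Pythagorean vectors of length at most $c$. When $d\ge3$ we require in addition that the length be odd and squarefree.

Let $d\ge3$, $x\in P(c)$ and $q=|x|$. Choose $z\in\Z^d$ with $\ip zx=1$, and define
\[
\Gamma=x^\perp\cap\Z^d,\qquad \xi=qz-x/q,\qquad E=\Gamma+\Z\xi .
\]
Then $\xi\in x^\perp$, $|\xi|^2=q^2|z|^2-1$, and $\ip\xi u\in q\Z$ for $u\in\Gamma$. So $E$ is an integral lattice of rank $d-1$, contained in $q^{-1}\Z^d$. Since $x$ is primitive, $j\xi\in\Gamma$ exactly when $q\mid j$. Thus $\Gamma$ has index $q$ in $E$. The covolume of $\Gamma$ is $|x|=q$, so $E$ is unimodular. Moreover,
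\begin{equation}\label{eq:gamma}
|\xi|^2\equiv-1\pmod{q^2},\qquad \Gamma=\{y\in E:\ip y\xi\equiv0\pmod q\}.
\end{equation}

There are only finitely many isometry classes of positive definite integral unimodular lattices of a given rank \cite[Chapter 9]{Cassels}. Fix a representative of each class of rank $d-1$. For each $x$, fix also an isometry from $E$ to its representative.

\begin{lemma}\label{lem:complete}
There is a positive integer $K=K(d)$ such that, for every $c$ and every $x\in P(c)$, the vector $Kx$ is an axis of a tilt of hypotenuse $K|x|$.
\end{lemma}

\begin{proof}
For $d=2$, take $K=1$ and the rows $(x_1,x_2)$, $(-x_2,x_1)$. Let $d\ge3$. The reflection that exchanges $e_1$ and $x/q$ is rational (use the identity if they are equal). Hence $\mathbb QE=x^\perp\cap\mathbb Q^d$ has an orthonormal basis. Such a basis lies in $K^{-1}E$ for some $K$ that depends only on the class of $E$, and one $K$ serves the finitely many classes. Multiplied by $Kq$, the basis consists of integer vectors. Together with $Kx$, they are the rows of the required tilt.
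\end{proof}

For $d=3$ it is known that $K=1$ works \cite[Theorem 1.4]{GKMS}.

\begin{lemma}\label{lem:code}
Let $d\ge3$. At most $2^dd!$ vectors $x\in P(c)$ have the same length $q$, the same representative for $E$, and the same image of $\xi$ in that representative modulo $q$.
\end{lemma}

\begin{proof}
Let $x,x'$ be two such vectors, and mark the objects belonging to $x'$ by primes. There is an isometry $\psi:E\to E'$ with $\psi\xi=\xi'+qy$ for some $y\in E'$. By \eqref{eq:gamma}, $\psi\Gamma=\Gamma'$. Comparing squared lengths modulo $q^2$ gives $q\mid2\ip{\xi'}y$. Since $q$ is odd, $y\in\Gamma'$.

Extend $\psi$ to an isometry of $\R^d$ by $\psi x=x'$. From $z=\xi/q+x/q^2$ we get $\psi z=z'+y\in\Z^d$. As $\Z^d=\Gamma+\Z z$, the isometry $\psi$ maps $\Z^d$ into itself. It is therefore a signed permutation of the coordinates.
\end{proof}

\section{ANALYSIS}

We now determine all pairs of hypotenuse and number of tilts that resolve $\Omega$, up to constant factors.

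\begin{theorem}\label{thm:main}
For every $d\ge2$ there are constants $\kappa,C>0$ such that the following holds for all $N\ge2$ and $c\ge1$.
\begin{itemize}
\item[\emph{(i)}] If $m$ tilts of hypotenuse at most $c$ resolve $\Omega$, then
\[
c\ge\kappa N^{(d-1)/d}\qquad\text{and}\qquad mc\ge\kappa N^{d-1}.
\]
The same conclusion holds if every signal is determined by its values on a fixed set of lines, consisting of $d+1$ lines for each direction that occurs among the axes of these tilts.
\item[\emph{(ii)}] If $c\ge CN^{(d-1)/d}$, then some family of at most $C(1+N^{d-1}/c)$ tilts of hypotenuse at most $c$ resolves $\Omega$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:random}
For every $d\ge2$ there is a constant $C$ with the following property. Let $N\ge2$, $c\ge1$, and let $S\subseteq\Omega$ be nonempty. If $x$ is uniformly distributed in $P(c)$, then the maximum of $\ip x\cdot$ on $S$ is attained more than once with probability at most $CN^{(d-1)/d}/c$.
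\end{theorem}

By Lemma~\ref{lem:complete}, a random tilt of hypotenuse $O(N^{(d-1)/d})$ therefore isolates a frequency of any nonzero signal with probability at least $1/2$. Suppose that collisions are detected correctly and that isolated frequencies are subtracted, as in \cite{CCW}. Then a signal with $k$ frequencies is exhausted after at most $2k$ such tilts on average.

\subsection{Collisions at the Boundary}

The next lemma replaces the sum over the edges of a polygon. Its proof is a real convex analogue of the standard lower bound for the mass of an analytic hypersurface in a ball.

\begin{lemma}\label{lem:convex}
Let $S\subset\R^d$ be finite and contained in the ball of radius $R$ about $0$. Let $0<r\le1$, and let $\omega_1,\dots,\omega_m$ be unit vectors at mutual distance at least $r$. Suppose that each $\ip{\omega_i}\cdot$ attains its maximum on $S$ at two points at distance at least $L$. Then
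\[
mLr^{d-2}\lesssim R .
\]
\end{lemma}

\begin{proof}
The function $h(\theta)=\max_{w\in S}\ip\theta w$ is convex and $R$-Lipschitz. Its distributional Laplacian is a nonnegative measure $\mu$, and
\[
\int\phi\,d\mu=-\int\ip{\nabla\phi}{\nabla h}\,d\theta
\]
for every compactly supported Lipschitz function $\phi$. A fixed cutoff function gives $\mu(\mathcal B(0,3))\lesssim R$, where $\mathcal B$ denotes an open ball.

Let $\theta_0=t\omega_i$ with $t>0$, and let $w,w'$ be the two maximizers for $\omega_i$. For almost every $y$, convexity gives
\[
\ip y{\nabla h(\theta_0+y)}\ge h(\theta_0+y)-h(\theta_0)\ge\tfrac12\ip{w+w'}y+\tfrac12|\ip{w-w'}y| .
\]
Put $\rho=r/2$ and $\phi(\theta)=\max(\rho^2-|\theta-\theta_0|^2,0)$. The linear term integrates to zero over a ball about $0$, so
\[
\rho^2\mu(\mathcal B(\theta_0,\rho))\ge2\int_{|y|<\rho}\ip y{\nabla h(\theta_0+y)}\,dy\ge\int_{|y|<\rho}|\ip{w-w'}y|\,dy\gtrsim L\rho^{d+1}.
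\]
Let $t$ run through the numbers $1,1+r,1+2r,\dots$ in $[1,2]$. There are at least $1/r$ of them. Since $|t\omega-t'\omega'|^2=(t-t')^2+tt'|\omega-\omega'|^2$ for unit vectors $\omega,\omega'$, the balls $\mathcal B(t\omega_i,\rho)$ are disjoint. They lie in $\mathcal B(0,3)$. Adding their masses gives $(m/r)Lr^{d-1}\lesssim R$.
\end{proof}

\subsection{Counting Pythagorean Directions}

\begin{lemma}\label{lem:many}
For $c\ge1$ we have $|P(c)|\gtrsim c^{d-1}$.
\end{lemma}

\begin{proof}
Since $e_1\in P(c)$, we may assume that $c$ is large. For $d=2$, use the vectors $(a^2-b^2,2ab)$ with $a>b>0$ coprime and of opposite parity.

For $d\ge3$ we use two classical formulas \cite{Grosswald}. By Hurwitz, for odd squarefree $q$ the number of primitive representations of $q^2$ by three squares is $6\prod_{p\mid q}\big(p-(\frac{-1}p)\big)$. This is at least $6\varphi(q)$. By Jacobi, an odd number $n$ has $8n\prod_{p\mid n}(1+1/p)\ge8n$ primitive representations by four squares.

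For $d\ge4$, choose the last $d-4$ coordinates even and of absolute value at most $q/(2\sqrt d)$, and apply Jacobi's formula to the rest of $q^2$. In all cases, the number of Pythagorean vectors of odd squarefree length $q$ is $\gtrsim q^{d-3}\varphi(q)$.

A positive proportion of the integers in $(c/2,c]$ are odd and squarefree, and $\sum_{q\le c}q/\varphi(q)=O(c)$. By Cauchy--Schwarz, the sum of $\varphi(q)/q$ over those integers is $\gtrsim c$. The lemma follows.
\end{proof}

Let $\lambda(x)$ be the length of a shortest nonzero integer vector orthogonal to $x$.

\begin{lemma}\label{lem:short}
For $c\ge1$ and $0<L\le c$,
\[
\#\{x\in P(c):\lambda(x)\le L\}\lesssim L^{d-1}c^{d-2}.
\]
\end{lemma}

\begin{proof}
The set is empty if $L<1$, so assume $L\ge1$. For $d=2$ we have $\lambda(x)=|x|$, and the claim follows from \eqref{eq:sep}.

Let $n=d-1\ge2$. By Lemma~\ref{lem:code} and \eqref{eq:gamma}, it suffices to prove that, for each of the finitely many representatives $E$,
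\begin{equation}\label{eq:goal}
\sum_{\substack{y\in E\\0<|y|\le L}}\ \sum_{q\le c}\nu_y(q)\lesssim L^nc^{n-1}.
\end{equation}
Here $q$ is odd and squarefree, and
\[
\nu_y(q)=\#\{\xi\in E/qE:\ |\xi|^2\equiv-1,\ \ip y\xi\equiv0\pmod q\}.
\]
The function $\nu_y$ is multiplicative. For an odd prime $p$, the quadratic space $E/pE$ is nondegenerate. Write $y=gy_0$ with $g\ge1$ and $y_0$ primitive in $E$, and put $D=|y_0|^2$. Below, $p$ is an odd prime and $\omega(g)$ is the number of prime divisors of $g$.

\emph{Case $n\ge3$.} We claim that $\nu_y(p)\le p^{n-2}(1+b(p))$, where
\[
b(p)=\begin{cases}1/p,&p\nmid gD,\\1,&p\mid D,\ p\nmid g,\\2p,&p\mid g.\end{cases}
\]
In the first case, $y^\perp$ is a nondegenerate space of dimension $n-1\ge2$ over $\mathbb F_p$. On such a space the form takes a given nonzero value at most $p^{n-2}+p^{n-3}$ times \cite[Theorems 6.26 and 6.27]{LN}. In the other two cases, $|\xi|^2+1$ is a nonzero polynomial of degree at most two on a space of dimension $n-1$ or $n$. It vanishes on at most a fraction $2/p$ of that space.

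Extend $b$ multiplicatively. Then
\[
\sum_{q\le c}\nu_y(q)\le c^{n-2}\sum_{q\le c}\sum_{e\mid q}b(e)\le c^{n-1}\prod_p\Big(1+\frac{b(p)}p\Big)\lesssim c^{n-1}3^{\omega(g)}F(D),
\]
where $F(D)=\prod_{p\mid D}(1+1/p)$.

We next average $F$. Suppose that $D\le Y^2$. Pairing complementary divisors of $\prod_{p\mid D}p$ gives $F(D)\le2\sum1/e$, summed over the odd squarefree divisors $e\le Y$ of $D$. For such an $e$, the condition $e\mid|y_0|^2$ holds on at most $2^{\omega(e)}e^{n-1}$ classes of $E/eE$. Each class contains $O((Y/e)^n)$ vectors of length at most $Y$. Hence
\[
\sum_{0<|y_0|\le Y}F(|y_0|^2)\lesssim Y^n\sum_e\frac{2^{\omega(e)}}{e^2}\lesssim Y^n .
\]
Take $Y=L/g$ and sum over $g$. Since $\sum_g3^{\omega(g)}g^{-n}$ converges, \eqref{eq:goal} follows.

\emph{Case $n=2$.} The only class is $E=\Z^2$. Write $y_0=(y_1,y_2)$, and let $\rho_D(q)$ be the number of roots of $b^2\equiv-D\pmod q$.

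If $p\mid g$, then $\nu_y(p)\le p+1$. If $p\nmid g$, then $\xi\equiv s(-y_2,y_1)$ with $s^2D\equiv-1\pmod p$. The substitution $b=sD$ then shows that $\nu_y(p)\le\rho_D(p)$. With $\sigma$ the sum of divisors, we obtain
\begin{equation}\label{eq:split}
\sum_{q\le c}\nu_y(q)\le\sum_{e\mid g}\sigma(e)\sum_{q\le c/e}\rho_D(q).
\end{equation}

Let $H(D)$ be the number of integral forms $as^2+2bst+a't^2$ with $aa'-b^2=D$ and $2|b|\le a\le a'$. A root $b$ modulo $q$ gives the form $qs^2+2bst+\frac{b^2+D}qt^2$. By Gauss reduction, it is properly equivalent to one of these $H(D)$ forms, say $Q$. The equivalence sends $(1,0)$ to a primitive vector at which $Q$ takes the value $q$. The form $Q$ and this vector determine $q$ and $b$ modulo $q$, because the second vector of an oriented basis is unique up to multiples of the first.

A planar lattice of covolume $\sqrt D$ has $O(1+X/\sqrt D)$ primitive vectors of squared length at most $X$. In \eqref{eq:split} we have $X=c/e\ge L/g\ge\sqrt D$. Therefore
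\begin{equation}\label{eq:H}
\sum_{q\le c}\nu_y(q)\lesssim c\,\frac{H(D)}{\sqrt D}\sum_{e\mid g}\frac{\sigma(e)}e\lesssim c\,g^{1/2}\,\frac{H(D)}{\sqrt D}.
\end{equation}

It remains to average $H$. If $|y_0|\le Y$, then every form counted by $H(|y_0|^2)$ has
\[
a\le2Y,\qquad |b|\le a/2,\qquad y_1^2+y_2^2+b^2\equiv0\pmod a .
\]
Let $Z(a)$ be the number of solutions $(y_1,y_2,b)$ of this congruence modulo $a$. Each solution lifts to $O((Y/a)^2)$ triples in our range, and the triple together with $a$ determines $a'$. The Gauss sum $G(j,a)=\sum_{t\bmod a}e^{2\pi ijt^2/a}$ satisfies $|G(j,a)|^2\le2a\gcd(j,a)$. So
\[
Z(a)=\frac1a\sum_{j=1}^aG(j,a)^3\lesssim a^{1/2}\sum_{e\mid a}\frac ae\,e^{3/2}=a^2\sum_{e\mid a}e^{-1/2}.
\]
It follows that
\[
\sum_{0<|y_0|\le Y}H(|y_0|^2)\lesssim Y^2\sum_{a\le2Y}\sum_{e\mid a}e^{-1/2}\lesssim Y^3 .
\]
Dyadic summation gives $\sum_{0<|y_0|\le Y}H(|y_0|^2)/|y_0|\lesssim Y^2$. By \eqref{eq:H}, the left side of \eqref{eq:goal} is $\lesssim c\sum_gg^{1/2}(L/g)^2\lesssim cL^2$, as required.
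\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $V$ contain one Pythagorean vector for each direction that occurs among the axes. By \eqref{eq:sep}, $|V|\lesssim\min(m,c^{d-1})$. Each $v\in V$ has $\|v\|_1\le\sqrt d\,c$. Under either hypothesis, Lemma~\ref{lem:basic} gives
\[
N^{d-1}\le(d+1)\sum_{v\in V}\|v\|_1\lesssim c\min(m,c^{d-1}).
\]
Both inequalities follow.

(ii) Put $c_1=c/K$, with $K$ from Lemma~\ref{lem:complete}. We may assume $c_1\ge1$ by taking $C\ge K$. By Lemmas~\ref{lem:many} and \ref{lem:short}, there is $\varepsilon=\varepsilon(d)\in(0,1]$ such that, with $L=\varepsilon c_1^{1/(d-1)}$, the set
\[
G=\{x\in P(c_1):\lambda(x)>L\}
\]
satisfies $|G|\gtrsim c_1^{d-1}$. Each $x\in G$ is parallel to an axis of a tilt of hypotenuse at most $c$. So it suffices to find a subset of $G$ of the stated size that resolves $\Omega$.

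Let $r=L/(C_1N)$, where $C_1\ge\sqrt d$ will be chosen depending only on $d$. If $r\ge1$, then $L$ exceeds the diameter of $\Omega$. Any one vector of $G$ is then collision-free, and we are done.

Suppose that $r<1$. Once $C$ is large in terms of $C_1$, the hypothesis on $c$ gives
\[
rc_1=\frac{\varepsilon c_1^{d/(d-1)}}{C_1N}\ge1 .
\]
Choose a maximal subset $V\subseteq G$ whose normalizations are at mutual distance at least $r$. Every normalization of a vector of $G$ lies within $r$ of one from $V$. By \eqref{eq:sep}, $|G|\lesssim|V|(rc_1)^{d-1}$. Together with packing on the sphere, this gives
\[
r^{1-d}\lesssim|V|\lesssim r^{1-d}=(C_1/\varepsilon)^{d-1}N^{d-1}/c_1 ,
\]
with implied constants independent of $C_1$.

Suppose that $S$ is a worst case scenario for $V$. For each $x\in V$, a maximizer of $\ip x\cdot$ on $S$ is not isolated, so there is a second maximizer. Their difference is a nonzero integer vector orthogonal to $x$, and has length greater than $L$. Lemma~\ref{lem:convex}, with $R=\sqrt d\,N$, gives
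\[
C_1N=L/r\lesssim|V|Lr^{d-2}\lesssim N .
\]
This is false for large $C_1$. Fix such a $C_1$, and then fix $C$. Then $V$ resolves $\Omega$ and $|V|\le CN^{d-1}/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $L=N^{1/d}$. If $L>c$, then $N^{(d-1)/d}/c>1$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:short} shows that $O(L^{d-1}c^{d-2})$ vectors of $P(c)$ have $\lambda(x)\le L$.

Apply Lemma~\ref{lem:convex} to those of the remaining vectors for which the maximum is attained more than once. By \eqref{eq:sep} we may take $r=1/c$, so there are $O(Nc^{d-2}/L)$ of them. Both bounds are $O(N^{(d-1)/d}c^{d-2})$. Dividing by $|P(c)|\gtrsim c^{d-1}$ completes the proof.
\end{proof}

\section{CONCLUSION}

We have shown that the tilting method of \cite{CCW} extends to every dimension, and we have found its cost in each fixed dimension. One tilt needs a hypotenuse of order $N^{d-1}$, so it produces the same bandwidth $N^d$ as full unwrapping, up to constants. With $m$ tilts the least hypotenuse has order
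\[
\max\big(N^{d-1}/m,\ N^{(d-1)/d}\big).
\]
Additional tilts therefore reduce the bandwidth until it reaches order $N^{2-1/d}$, and no family of rational rotations does better.

Several questions remain. We have not estimated how the constants in Theorems~\ref{thm:main} and \ref{thm:random} depend on $d$. When $d$ is large compared with $N$, Theorem~\ref{thm:refl} gives hypotenuse $O(dN^2)$, and we do not know the true order. For even $d$, Theorem~\ref{thm:one} provides only one collision-free axis. Finally, our lower bounds allow any number of frequencies, and we have not considered noise. It would be useful to find the optimal hypotenuse under a bound on the sparsity or a requirement of stability.

\end{document}
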